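\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[textwidth=16cm,textheight=23.5cm]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
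\renewcommand{\theassumption}{\Alph{assumption}}

\begin{document}

\title{A short proof of the randomisation theorem for mean-field control\\
with common noise and lower semicontinuous rewards}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Denkert, Kharroubi and Pham that a mean-field control problem with common noise has the same value as its randomised version, in which a Poisson point process with $L^0$-valued marks takes the place of the control and its intensity is optimised. The coefficients are Lipschitz in the state and its law and continuous in the action. The rewards are lower semicontinuous with at most quadratic growth. The theorem was originally stated for Borel rewards, but its proof uses their continuity, and we show that it fails for Borel rewards. Our argument stays on the given probability space and reduces both inequalities to controls that make finitely many choices among finitely many $L^0$-valued actions. An explicit intensity then gives one inequality, and a finite backward induction gives the other.
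\end{abstract}

\noindent\textbf{Keywords:} Mean-field control with common noise; control randomisation; Poisson random measures; backward induction.

\section{Introduction}

We are interested in the controlled McKean--Vlasov dynamics
\begin{equation}\label{eq:state}
dX_s=b(s,X_s,m_s,\alpha_s)\,ds+\sigma(s,X_s,m_s,\alpha_s)\,dW_s+\sigma^0(s,X_s,m_s,\alpha_s)\,dB_s,\qquad X_t=\xi,
\end{equation}
where $W$ is the idiosyncratic noise, $B$ is the common noise and $m_s$ is the conditional law of $X_s$ given the common noise. The value $V$ of the problem is the supremum, over controls $\alpha$, of the expectation of
\begin{equation}\label{eq:reward}
R(\alpha):=g(X_T,m_T)+\int_t^T f(s,X_s,m_s,\alpha_s)\,ds.
\end{equation}

The randomisation method drives the state by the most recent mark of a Poisson random measure, and optimises over equivalent changes of its intensity. It goes back to \cite{Bou} for optimal switching and was developed in \cite{KMPZ,KP,FP,BCFP}; see \cite{Fuh} for a survey with a streamlined treatment of classical diffusions. It was first applied to mean-field problems in \cite{BCP}. Denkert, Kharroubi and Pham \cite{DKP} included common noise by taking as marks random variables that depend on the idiosyncratic information. Their main theorem \cite[Theorem 4.8]{DKP} asserts that the randomised value $V^{\cR}$ equals $V$, and it is the subject of this paper. They deduce from it a representation by a constrained backward SDE and a dynamic programming principle, which we do not revisit.

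The proof in \cite{DKP} follows the scheme of \cite{BCFP}. It first builds an isomorphism between ordinary and $L^0$-valued controls, using measurable selection and canonical spaces, and shows that $V^{\cR}$ does not depend on the probability space. For $V\le V^{\cR}$, it adapts Proposition A.1 of the extended version of \cite{BCFP}. This constructs a point process close to a given control on an enlarged space, computes its compensator and adds a small Poisson process, after which a Girsanov transformation is inverted. For $V^{\cR}\le V$, it reproduces the tilted point process on a canonical space by \cite[Lemma 4.3]{BCFP}, and concludes through uniqueness in law and a third control problem.

The statement needs one correction. Assumption B of \cite{DKP} asks only that $f$ and $g$ be Borel with linear growth, whereas the passage to the limit in the rewards in \cite[Appendix A.1]{DKP} uses continuity. Some regularity is necessary.

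\begin{example}\label{ex:borel}
Take the action space $A=[0,1]$ and the dynamics $dX_s=\alpha_s\,ds$ on $[0,1]$ with $X_0=0$. Let either $f=\1_{\{a=0\}}$ and $g=0$, or $f=0$ and $g=\1_{\{x=0\}}$. In both cases $\alpha\equiv0$ is optimal and $V=1$.

The $(0,1]$-valued random variables are dense, for convergence in probability, among the $A$-valued ones. The intensity of the Poisson measure can therefore be carried by countably many of them while meeting all the requirements of \cite{DKP}; see Remark \ref{rem:lambda}. Take $1$ as the initial action. The randomised control is then strictly positive and $X_1>0$, almost surely under every equivalent measure. Hence $V^{\cR}=0$.
\end{example}

We prove that $V=V^{\cR}$ when the rewards are lower semicontinuous. All our other hypotheses are those of \cite{DKP} or weaker. The proof works with \emph{elementary} controls, which at finitely many fixed dates pick one of finitely many $L^0$-valued actions. They are dense, because the predictable $\sigma$-algebra is generated by rectangles. For $V\le V^{\cR}$, we multiply the intensity by $1+n$ on a small ball around the action currently picked. For large $n$ the most recent mark is then likely to lie in this ball. For $V^{\cR}\le V$, a backward induction over the finite tree of actions shows that observing the Poisson measure does not help in picking them. None of the constructions listed above is needed, and the independence of $V^{\cR}$ from the probability space becomes a consequence of the theorem.

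Several ingredients are borrowed. The $L^0$-valued actions and the identity \eqref{eq:iso} are from \cite{DKP}, and Lemma \ref{lem:eval} is the classical construction of a measurable modification, as in \cite[Theorem IV.30]{DM}. Approximation by step controls follows Krylov \cite[Chapter 3]{Kry}, who also uses large intensities to imitate stopping times. Intensities with two levels appear in the dual representation of penalised backward SDEs \cite{KMPZ,KP}. The inequality $V^{\cR}\le V$ is akin to the equivalence of weak and strong formulations in \cite{ET,DPT2}, where piecewise constant controls are also used; the rewards in \cite{DPT2} are lower semicontinuous as well. Our backward induction is the textbook argument that randomised policies are superfluous in finite decision problems. The contribution here is to show that these elementary tools suffice, and we use none of the equivalence results just cited.

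Section \ref{sec:setting} describes the control problem, and Section \ref{sec:rand} its randomised version and the theorem. Section \ref{sec:approx} contains the approximation lemmas. The two inequalities are proved in Section \ref{sec:proof}.

\paragraph{Notation} We write $\mathbb F^Y=(\cF^Y_s)_s$ for the raw filtration of a process or random measure $Y$. The space $\cP_2(\R^d)$ of laws with finite second moment carries the Wasserstein distance $\cW_2$, and $\|m\|:=\cW_2(m,\delta_0)$. The letter $C$ denotes constants depending only on $T$ and the constants in Assumption \ref{ass:A}.

\section{Setting}\label{sec:setting}

On a complete probability space $(\Omega,\cF,\P)$ we are given Brownian motions $W$ and $B$ and a separable $\sigma$-algebra $\cG$, all three independent. We set
\[
\cH_s:=\cG\vee\cF^W_s,\qquad \mathbb H:=(\cH_s)_{s\in[0,T]},\qquad \cF^0:=\cH_T\vee\cF^B_T.
\]
The action space $A$ is Polish, and we fix a compatible complete metric $\rho\le1$. The admissible controls are the $A$-valued $\mathbb H\vee\mathbb F^B$-predictable processes, and they form the set $\cA$. The functions $\phi:=(b,\sigma,\sigma^0)$ and $f$ are Borel on $[0,T]\times\R^d\times\cP_2(\R^d)\times A$, and $g$ is Borel on $\R^d\times\cP_2(\R^d)$.

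\begin{assumption}\label{ass:A}
The function $\phi$ is continuous in $a$, and there are constants $L,M$ such that, for all arguments,
\[
|\phi(s,x,m,a)-\phi(s,x',m',a)|\le L\big(|x-x'|+\cW_2(m,m')\big),\qquad |\phi(s,0,\delta_0,a)|\le M.
\]
\end{assumption}

\begin{assumption}\label{ass:B}
The functions $g$ and $f(s,\cdot)$, $s\in[0,T]$, are lower semicontinuous, and there is a constant $M$ such that, for all arguments,
\[
|f(s,x,m,a)|+|g(x,m)|\le M\big(1+|x|^2+\|m\|^2\big).
\]
\end{assumption}

Throughout we fix $t\in[0,T]$ and $\xi\in L^2(\Omega,\cH_t,\P;\R^d)$. For $\alpha\in\cA$, consider \eqref{eq:state} with $m$ the continuous version of $(\cL(X_s\,|\,\cF^B_s))_s$. By the usual Picard iteration it has a unique continuous adapted solution with $\E[\sup_s|X_s|^2]<\infty$, and this moment is bounded uniformly in $\alpha$; see e.g.\ \cite[Theorem A.3]{DPT1}. With $R$ as in \eqref{eq:reward}, we put
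\[
J(t,\xi,\alpha):=\E[R(\alpha)],\qquad V(t,\xi):=\sup_{\alpha\in\cA}J(t,\xi,\alpha).
\]

\section{Randomised problem}\label{sec:rand}

We now recall the randomised problem of \cite{DKP}. The actions available at time $s$ form the space
\[
\cA_s:=L^0(\Omega,\cH_s,\P;A),\qquad\text{with metric}\quad \hat\rho(u,u'):=\E[\rho(u,u')].
\]
These are increasing closed subsets of the Polish space $\cA_T$. Their topology is that of convergence in probability, whatever the choice of $\rho$.

\begin{assumption}\label{ass:C}
The family $(\lambda_s)_{s\in[0,T]}$ is a kernel from $[0,T]$ to $\cA_T$, each $\lambda_s$ has topological support $\cA_s$, and $\Lambda:=\sup_s\lambda_s(\cA_T)<\infty$.
\end{assumption}

\begin{remark}\label{rem:lambda}
To obtain such a family, enumerate the rationals of $[0,T]$ as $(q_i)_i$, take a dense sequence $(u_{ij})_j$ in each $\cA_{q_i}$, and let $\lambda_s:=\sum_{i:\,q_i\le s}\sum_j2^{-i-j}\delta_{u_{ij}}$. The support of $\lambda_s$ is the closure of $\bigcup_{q_i\le s}\cA_{q_i}$. This is $\cA_s$, since $\cH_s=\bigvee_{q_i\le s}\cH_{q_i}$ by continuity of $W$. This family also satisfies $\lambda_s\ll\lambda_r$ for $s\le r$, which \cite{DKP} requires and we do not. In Example \ref{ex:borel} we choose all $u_{ij}$ to be $(0,1]$-valued.
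\end{remark}

Let $(\hat\Omega,\hat\cF,\hat\P)$ be any extension of $(\Omega,\cF,\P)$ carrying a Poisson random measure $\mu$ on $(0,T]\times\cA_T$ that is independent of $\cF^0$ and has intensity $\kappa(ds,du):=\lambda_s(du)\,ds$. We complete this space, write $\hat\E$ for its expectation, and lift objects from $\Omega$ through the projection $\pi:\hat\Omega\to\Omega$. Let $\mathbb C=(\cC_s)_s$ be the completion of $\mathbb F^{B,\mu}$. Note that $\cC_T$ and $\cH_T$ are independent.

Fix an initial action $\alpha_t\in\cA_t$. Almost surely $\mu$ has finitely many atoms, at distinct times. For $s\in[t,T]$, let $\hat I_s$ be the mark of the last atom in $(t,s]$, and let $\hat I_s:=\alpha_t$ if there is none. Since $\kappa$ does not charge $(0,s]\times(\cA_T\setminus\cA_s)$, we have $\hat I_s\in\cA_s$ a.s.

To insert $\hat I$ into the dynamics, we need an $A$-valued process. Let $\eta$ be a $\cC_T$-measurable random element of $\cA_T$. We say that $\zeta:\hat\Omega\to A$ \emph{realises} $\eta$ if $\zeta(\hat\omega)=\Phi(\pi(\hat\omega),\hat\omega)$ for an $\cH_T\otimes\cC_T$-measurable map $\Phi$ such that $\Phi(\cdot,\hat\omega)=\eta(\hat\omega)$ in $\cA_T$ for a.e.\ $\hat\omega$. If $\zeta$ and $\zeta'$ realise $\eta$ and $\eta'$, then independence and Fubini's theorem give
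\begin{equation}\label{eq:iso}
\hat\E[\rho(\zeta,\zeta')\,|\,\cC_T]=\hat\rho(\eta,\eta').
\end{equation}
In particular, realisations are a.s.\ unique. The next lemma shows that they exist.

\begin{lemma}\label{lem:eval}
For each $s\in[0,T]$ there is a $\cB(\cA_s)\otimes\cH_s$-measurable map $e_s:\cA_s\times\Omega\to A$ such that $e_s(u,\cdot)=u$ a.s.\ for every $u\in\cA_s$.
\end{lemma}

\begin{proof}
Take $\cH_s$-measurable random variables $(u^j)_j$ that are dense in $\cA_s$, and let $j_k(u)$ be the first $j$ with $\hat\rho(u,u^j)<2^{-k}$. Define $e_s(u,\omega):=\lim_ku^{j_k(u)}(\omega)$ where the limit exists, and as a fixed point of $A$ elsewhere. This map is measurable, and $e_s(u,\cdot)=u$ a.s.\ because $\E[\sum_k\rho(u,u^{j_k(u)})]<\infty$.
\end{proof}

The randomised control is the piecewise constant process $I_s:=e_T(\hat I_s,\pi)$. By uniqueness of realisations, $I_s=e_s(\hat I_s,\pi)$ a.s., so $I$ is $\mathbb H\vee\mathbb C$-adapted. The process called $I^{t,\alpha_t}$ in \cite{DKP} realises $\hat I_s$ at each time by its definition \cite[Definition 3.1]{DKP}, so it is a modification of ours.

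We treat the original and randomised dynamics together. Let $\cU$ be the set of $A$-valued $\mathbb H\vee\mathbb C$-predictable processes on $(t,T]$, identified when they agree $ds\otimes\hat\P$-a.e. It contains $\cA$, and it contains $I$ through its left-continuous version. For $\gamma\in\cU$, let $X^\gamma$ solve \eqref{eq:state} with control $\gamma$ and with
\[
m^\gamma_s:=\cL(X^\gamma_s\,|\,\cC_s)=\cL(X^\gamma_s\,|\,\cC_T).
\]
The second equality holds for every $\cH_s\vee\cC_s$-measurable variable, as $\cH_s$ is independent of $\cC_T$. The marginals of the conditional law of the path given $\cC_T$ provide a continuous version of $m^\gamma$. Since a conditional joint law is a coupling, square integrable variables $Z,Z'$ satisfy
\begin{equation}\label{eq:coupling}
\cW_2\big(\cL(Z\,|\,\cC_T),\cL(Z'\,|\,\cC_T)\big)^2\le\hat\E\big[|Z-Z'|^2\,\big|\,\cC_T\big],
\end{equation}
so the Picard iteration again gives existence and uniqueness. We define $R(\gamma)$ by \eqref{eq:reward}. For $\gamma\in\cA$ we recover the objects of Section \ref{sec:setting}, because $\mu$ is independent of $\cF^0$. In that case $X^\gamma$, $m^\gamma$ and $R(\gamma)$ are $\cF^0$-measurable up to null sets.

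Finally, let $\cV$ be the set of maps $\nu:[0,T]\times\hat\Omega\times\cA_T\to(0,\infty)$ that are $\mathrm{Pred}(\mathbb F^{B,\mu})\otimes\cB(\cA_T)$-measurable and satisfy $0<\inf\nu\le\sup\nu<\infty$. For $\nu\in\cV$ we set
\[
L^\nu_s:=\exp\Big(\int_{(0,s]\times\cA_T}\log\nu\,d\mu-\int_{(0,s]\times\cA_T}(\nu-1)\,d\kappa\Big),\qquad d\hat\P^\nu:=L^\nu_T\,d\hat\P,
\]
and write $\E^\nu$ for the expectation under $\hat\P^\nu$.

\begin{lemma}\label{lem:measure}
For every $\nu\in\cV$, the measure $\hat\P^\nu$ is a probability equivalent to $\hat\P$, and:
\begin{enumerate}[label=(\roman*)]
\item $\hat\P^\nu=\hat\P$ on $\cF^0$, and the two measures have the same conditional expectations given $\cC_T$;
\item $\E^\nu[Z\,|\,\cC_s]=\E[Z\,|\,\cF^B_s]$ for all $Z\in L^1(\Omega,\cF^0,\P)$ and $s\in[0,T]$;
\item $(W,B)$ is an $\mathbb H\vee\mathbb C$-Brownian motion under $\hat\P^\nu$;
\item for $\gamma\in\cU$, the pair $(X^\gamma,m^\gamma)$ also solves the state equation under $\hat\P^\nu$, and $\E^\nu[\sup_s|X^\gamma_s|^2]<\infty$.
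\end{enumerate}
\end{lemma}

\begin{proof}
By independence, $\mu$ has compensator $\kappa$ in the filtration $(\cF^0\vee\cF^\mu_s)_s$. In this filtration $L^\nu$ is therefore a local martingale, namely the stochastic exponential of $\int(\nu-1)\,d(\mu-\kappa)$. It is positive and bounded by the integrable variable $e^{\Lambda T}(1\vee\sup\nu)^{\mu((0,T]\times\cA_T)}$, so it is a martingale. Thus $\hat\E[L^\nu_T\,|\,\cF^0]=1$. As $L^\nu_T$ is $\cC_T$-measurable, (i) follows.

Let $\cK$ be a $\sigma$-algebra with $\cF^B_s\subseteq\cK\subseteq\cF^0$. On $\cF^0\vee\cF^\mu_s$ the density of $\hat\P^\nu$ is $L^\nu_s$, which is $\cK\vee\cF^\mu_s$-measurable. Bayes' formula and independence give, for $Z\in L^1(\Omega,\cF^0,\P)$,
\[
\E^\nu[Z\,|\,\cK\vee\cF^\mu_s]=\hat\E[Z\,|\,\cK\vee\cF^\mu_s]=\E[Z\,|\,\cK].
\]
Taking $\cK=\cF^B_s$ gives (ii). Taking $\cK=\cH_s\vee\cF^B_s$, with $Z$ a bounded function of the increments of $(W,B)$ after $s$, gives (iii).

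By (i) and (iii), the two measures give the same law to $\xi$ and produce the same conditional laws given $\cC_T$ and the same stochastic integrals. The Picard iterates started from the constant path $\xi$ are thus the same under both measures, and so are their limits. This is (iv).
\end{proof}

By (i), we have $\E^\nu[R(\alpha)]=J(t,\xi,\alpha)$ for all $\alpha\in\cA$ and $\nu\in\cV$. The randomised value is
\[
V^{\cR}(t,\xi,\alpha_t):=\sup_{\nu\in\cV}\E^\nu[R(I)].
\]

\begin{theorem}\label{thm:main}
Under Assumptions \ref{ass:A}, \ref{ass:B} and \ref{ass:C}, for all $t\in[0,T]$, $\xi\in L^2(\Omega,\cH_t,\P;\R^d)$ and $\alpha_t\in\cA_t$,
\[
V(t,\xi)=V^{\cR}(t,\xi,\alpha_t).
\]
Consequently $V^{\cR}$ is the same for every initial action $\alpha_t$, every such family $(\lambda_s)_s$ and every extension $(\hat\Omega,\hat\cF,\hat\P)$.
\end{theorem}

\begin{remark}
Compared with \cite[Theorem 4.8]{DKP}, we do not need continuity of the coefficients in time, richness of $\cG$, or the condition $\lambda_s\ll\lambda_r$. We also cover the quadratic growth mentioned in \cite[Remark 2.1]{DKP}. The one added hypothesis is lower semicontinuity, which by Example \ref{ex:borel} cannot be omitted for either $f$ or $g$. We use it for both inequalities, whereas the argument of \cite{DKP} for $V^{\cR}\le V$ uses no regularity of the rewards.
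\end{remark}

For $t=T$ both values equal $\E[g(\xi,\cL(\xi))]$, so from now on $t<T$.

\section{Approximating the controls}\label{sec:approx}

For $\nu\in\cV$ we measure the distance between $\gamma,\gamma'\in\cU$ by
\[
d^\nu(\gamma,\gamma'):=\E^\nu\Big[\int_t^T\rho(\gamma_s,\gamma'_s)\,ds\Big].
\]

\subsection{Stability of the state and the reward}

We begin with the usual Gronwall estimate, stopped at a time that the common information can detect.

\begin{lemma}\label{lem:gronwall}
For $\gamma,\gamma'\in\cU$, $\nu\in\cV$ and every $\mathbb C$-stopping time $\theta$ with values in $[t,T]$,
\[
\E^\nu\Big[\sup_{t\le s\le\theta}|X^{\gamma'}_s-X^\gamma_s|^2\Big]\le C\,\E^\nu\Big[\int_t^\theta\big|\phi(s,X^\gamma_s,m^\gamma_s,\gamma'_s)-\phi(s,X^\gamma_s,m^\gamma_s,\gamma_s)\big|^2ds\Big].
\]
\end{lemma}

\begin{proof}
Let $\delta$ be the expectation on the right, and let $y(r)$ be the left-hand side with $r\wedge\theta$ in place of $\theta$. By Lemma \ref{lem:measure}, $y$ is finite and we may work under $\hat\P^\nu$. Doob's inequality, It\^o's isometry and Assumption \ref{ass:A} give
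\[
y(r)\le C\delta+C\int_t^r\E^\nu\Big[\1_{\{s\le\theta\}}\big(|X^{\gamma'}_s-X^\gamma_s|^2+\cW_2(m^{\gamma'}_s,m^\gamma_s)^2\big)\Big]ds.
\]
Since $\{s\le\theta\}\in\cC_T$, the integrand is at most $2y(s)$ by \eqref{eq:coupling}. Gronwall's lemma concludes the proof.
\end{proof}

In the next lemma the probability measure may change along the sequence.

\begin{lemma}\label{lem:lsc}
Let $\gamma,\gamma^n\in\cU$ and $\nu,\nu^n\in\cV$ satisfy $d^{\nu^n}(\gamma^n,\gamma)\to0$. Suppose that $\nu^n=\nu$ for all $n$, or that $\gamma\in\cA$. Then
\[
\E^\nu[R(\gamma)]\le\liminf_{n\to\infty}\E^{\nu^n}[R(\gamma^n)].
\]
\end{lemma}

\begin{proof}
We use a standard fact. Let $Z^n,Z$ take values in a separable metric space. Suppose that $Z$ has the same law under every $\hat\P^{\nu^n}$ as under $\hat\P^\nu$, and that $\hat\P^{\nu^n}(\operatorname{dist}(Z^n,Z)>\varepsilon)\to0$ for all $\varepsilon>0$. Then the laws of $Z^n$ under $\hat\P^{\nu^n}$ converge weakly to that of $Z$ \cite[Theorem 3.1]{Bil}. If $h$ is lower semicontinuous and the laws of $h(Z^n)$ are uniformly integrable, the portmanteau theorem applied to $h\vee(-K)$, with $K\to\infty$, gives
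\begin{equation}\label{eq:fatou}
\E^\nu[h(Z)]\le\liminf_n\E^{\nu^n}[h(Z^n)].
\end{equation}

Write $(X,m)$ and $(X^n,m^n)$ for the solutions with controls $\gamma$ and $\gamma^n$. In both cases of the lemma, $(X_s,m_s,\gamma_s)$ has the same law under every $\hat\P^{\nu^n}$ as under $\hat\P^\nu$; in the second case this is Lemma \ref{lem:measure}(i). The same then holds for $\Gamma_s:=1+|X_s|^2+\|m_s\|^2$, whose mean is bounded in $s$. Passing to a subsequence that attains the lower limit, and then to a further one, we may assume that $\E^{\nu^n}[\rho(\gamma^n_s,\gamma_s)]\to0$ for a.e.\ $s$.

For such $s$, apply \eqref{eq:fatou} to $Z^n=(X_s,m_s,\gamma_s,\gamma^n_s)$, $Z=(X_s,m_s,\gamma_s,\gamma_s)$ and the continuous function
\[
h(x,m,a,a')=-|\phi(s,x,m,a')-\phi(s,x,m,a)|^2.
\]
Here $h(Z)=0$ and $-C\Gamma_s\le h(Z^n)\le0$, so $\E^{\nu^n}[h(Z^n)]\to0$. By dominated convergence in $s$, Lemma \ref{lem:gronwall} with $\theta=T$, and \eqref{eq:coupling}, we obtain
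\[
\sup_s\E^{\nu^n}[\Delta^n_s]\to0,\qquad\text{where}\quad\Delta^n_s:=|X^n_s-X_s|^2+\cW_2(m^n_s,m_s)^2.
\]
Now $|f(s,X^n_s,m^n_s,\gamma^n_s)|\le2M(\Gamma_s+\Delta^n_s)$. These variables are therefore uniformly integrable for each $s$, with means bounded in $(n,s)$. A second application of \eqref{eq:fatou} gives, for a.e.\ $s$,
\[
\E^\nu[f(s,X_s,m_s,\gamma_s)]\le\liminf_n\E^{\nu^n}[f(s,X^n_s,m^n_s,\gamma^n_s)].
\]
The same argument applies to $g(X^n_T,m^n_T)$. Fatou's lemma in $s$ finishes the proof.
\end{proof}

\subsection{Elementary controls}

\begin{definition}
Take a grid $t=t_0<\dots<t_N=T$ and, for $0\le k<N$, a finite set $S_k\subseteq\cA_{t_k}$ and a $\cC_{t_k}$-measurable random variable $\beta_k$ with values in $S_k$. Fix an $\cH_{t_k}$-measurable version of each $u\in S_k$. The \emph{elementary control} $\gamma^\beta\in\cU$ is defined by
\[
\gamma^\beta_s:=u\quad\text{on }\{\beta_k=u\},\qquad s\in(t_k,t_{k+1}],\ u\in S_k.
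\]
We call it \emph{$B$-elementary} if each $\beta_k$ is $\cF^B_{t_k}$-measurable.
\end{definition}

Thus $\gamma^\beta_s$ realises $\beta_k$ for $s\in(t_k,t_{k+1}]$. A $B$-elementary control, extended by a constant on $[0,t]$, belongs to $\cA$.

\begin{lemma}\label{lem:dense}
Let $\nu\in\cV$. Every $\gamma\in\cU$ is a $d^\nu$-limit of elementary controls, and every $\gamma\in\cA$ is a $d^\nu$-limit of $B$-elementary controls.
\end{lemma}

\begin{proof}
The finite unions of sets
\[
(r,r']\times(F\cap H),\qquad t\le r<r'\le T,\quad F\in\cC_r,\quad H\in\cH_r,
\]
form an algebra that generates the $\mathbb H\vee\mathbb C$-predictable $\sigma$-algebra on $(t,T]\times\hat\Omega$. Every predictable set can thus be approximated in $ds\otimes\hat\P^\nu$-measure by sets of this algebra. Since $A$ is separable, $\gamma$ is a $d^\nu$-limit of predictable processes with finitely many values. It is therefore also a limit of such processes whose level sets lie in the algebra.

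A process of the latter kind is elementary. Indeed, take as grid $t$, $T$ and all the endpoints $r,r'$ that occur. On $(t_k,t_{k+1}]$ the process is a function of finitely many indicators $\1_F$ with $F\in\cC_{t_k}$ and $\1_H$ with $H\in\cH_{t_k}$. On each cell of the finite partition generated by these sets $F$, it agrees with an $\cH_{t_k}$-measurable random variable. We take this variable as the value of $\beta_k$ on the cell.

For $\gamma\in\cA$, use the same argument with $\cF^B_r$ in place of $\cC_r$.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}

\subsection{Proof of $V\le V^{\cR}$}

By Lemmas \ref{lem:dense} and \ref{lem:lsc} with $\nu^n=\nu\equiv1$, it suffices to show that $J(t,\xi,\gamma^\beta)\le V^{\cR}(t,\xi,\alpha_t)$ for every $B$-elementary control $\gamma^\beta$. Fix $\varepsilon>0$, let $O_k\subseteq\cA_T$ be the open ball with centre $\beta_k$ and radius $\varepsilon$, and define
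\[
\nu^n_s(u):=1+n\sum_{k=0}^{N-1}\1_{(t_k,t_{k+1}]}(s)\,\1_{O_k}(u).
\]
Since $\beta_k$ is $\cF^B_{t_k}$-measurable, $\nu^n\in\cV$.

Recall the exponential formula for Poisson measures: for bounded measurable $\psi\ge0$, the product of $\psi$ over the atoms of $\mu$ has mean $\exp(\int(\psi-1)\,d\kappa)$. Let $D\subseteq(0,T]\times\cA_T$ be a Borel set that may depend on $\beta$. We condition on $\beta$, which takes finitely many values and is independent of $\mu$ under $\hat\P$, and apply the formula to $\psi=\nu^n\1_{D^c}$. This gives
\begin{equation}\label{eq:void}
\hat\P^{\nu^n}\big(\mu(D)=0\big)=\hat\E\big[L^{\nu^n}_T\1_{\{\mu(D)=0\}}\big]=\E\Big[\exp\Big(-\int_D\nu^n\,d\kappa\Big)\Big].
\end{equation}

Let $s\in(t_k,t_{k+1}]$ and $0<\delta<s-t_k$. If $\mu$ has an atom in $(s-\delta,s]\times O_k$ and none in $(s-\delta,s]\times O_k^c$, then $\hat I_s\in O_k$. On these two sets $\nu^n$ equals $1+n$ and $1$ respectively, so \eqref{eq:void} yields
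\[
\hat\P^{\nu^n}(\hat I_s\notin O_k)\le\E\Big[\exp\Big(-n\int_{s-\delta}^s\lambda_r(O_k)\,dr\Big)\Big]+\Lambda\delta.
\]
For $r\ge t_k$ the centre $\beta_k$ lies in $\cA_r$, the support of $\lambda_r$, and hence $\lambda_r(O_k)>0$. Letting $n\to\infty$ and then $\delta\to0$, we find that $\hat\P^{\nu^n}(\hat I_s\notin O_k)\to0$. By \eqref{eq:iso} and Lemma \ref{lem:measure}(i),
\[
\E^{\nu^n}[\rho(I_s,\gamma^\beta_s)]=\E^{\nu^n}[\hat\rho(\hat I_s,\beta_k)]\le\varepsilon+\hat\P^{\nu^n}(\hat I_s\notin O_k).
\]
Integrating in $s$, we get $\limsup_nd^{\nu^n}(I,\gamma^\beta)\le\varepsilon T$ by dominated convergence.

As $\varepsilon$ was arbitrary, there is a sequence $(\tilde\nu^j)_j$ in $\cV$ with $d^{\tilde\nu^j}(I,\gamma^\beta)\to0$. Since $\gamma^\beta\in\cA$, Lemma \ref{lem:lsc} applies with the constant sequence of controls $I$, and gives
\[
J(t,\xi,\gamma^\beta)\le\liminf_{j\to\infty}\E^{\tilde\nu^j}[R(I)]\le V^{\cR}(t,\xi,\alpha_t).
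\]

\subsection{Proof of $V^{\cR}\le V$}

Fix $\nu\in\cV$. By Lemmas \ref{lem:dense} and \ref{lem:lsc} with $\gamma=I$ and $\nu^n=\nu$, it suffices to show that $\E^\nu[R(\gamma^\beta)]\le V(t,\xi)$ for every elementary control $\gamma^\beta$. We fix the grid and the sets $S_0,\dots,S_{N-1}$, and optimise over $\beta$.

Each deterministic choice $\mathbf u=(u_0,\dots,u_{N-1})\in S_0\times\dots\times S_{N-1}$ defines a control $\gamma^{\mathbf u}\in\cA$. For every $\beta$ we have
\begin{equation}\label{eq:local}
R(\gamma^\beta)=R(\gamma^{\mathbf u})\qquad\text{a.s.\ on }\{\beta=\mathbf u\}.
\end{equation}
To see this, let $\theta$ be the first $t_k$ with $\beta_k\ne u_k$, or $T$ if there is none. This is a $\mathbb C$-stopping time, and the two controls agree on $(t,\theta]$. By Lemma \ref{lem:gronwall} the two states agree up to $\theta$, and hence up to $T$ on $\{\beta=\mathbf u\}$. This event belongs to $\cC_T$, so by \eqref{eq:coupling} the conditional laws agree on it as well.

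Set $Y_N(\mathbf u):=R(\gamma^{\mathbf u})$ and define, for $k=N-1,\dots,0$,
\begin{align*}
Q_k(u_0,\dots,u_k)&:=\E\big[Y_{k+1}(u_0,\dots,u_k)\,\big|\,\cF^B_{t_k}\big],\\
Y_k(u_0,\dots,u_{k-1})&:=\max_{u\in S_k}Q_k(u_0,\dots,u_{k-1},u).
\end{align*}
These are finitely many elements of $L^1(\Omega,\cF^0,\P)$. The vector $(\beta_0,\dots,\beta_k)$ is $\cC_{t_k}$-measurable. Summing over its values and using Lemma \ref{lem:measure}(ii), we get
\begin{equation}\label{eq:step}
\E^\nu[Y_{k+1}(\beta_0,\dots,\beta_k)]=\E^\nu[Q_k(\beta_0,\dots,\beta_k)]\le\E^\nu[Y_k(\beta_0,\dots,\beta_{k-1})].
\end{equation}
By \eqref{eq:local} we have $R(\gamma^\beta)=Y_N(\beta)$, so iterating \eqref{eq:step} gives $\E^\nu[R(\gamma^\beta)]\le\E^\nu[Y_0]$.

Now order each $S_k$, and for $k=0,\dots,N-1$ in turn let $\beta^*_k$ be the first maximiser of $Q_k(\beta^*_0,\dots,\beta^*_{k-1},\cdot)$ in $S_k$. Then $\beta^*_k$ is $\cF^B_{t_k}$-measurable, so $\gamma^{\beta^*}\in\cA$. Moreover, for $\beta^*$ every step \eqref{eq:step} is an equality. Therefore
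\[
\E^\nu[R(\gamma^\beta)]\le\E^\nu[Y_0]=\E^\nu[R(\gamma^{\beta^*})]=J(t,\xi,\gamma^{\beta^*})\le V(t,\xi).
\]
This completes the proof of Theorem \ref{thm:main}.\qed

\begin{thebibliography}{99}

\bibitem{BCFP} E.~Bandini, A.~Cosso, M.~Fuhrman and H.~Pham. Backward SDEs for optimal control of partially observed path-dependent stochastic systems: a control randomization approach. \emph{Ann. Appl. Probab.}, 28(3):1634--1678, 2018. Extended version: arXiv:1511.09274.

\bibitem{BCP} E.~Bayraktar, A.~Cosso and H.~Pham. Randomized dynamic programming principle and Feynman--Kac representation for optimal control of McKean--Vlasov dynamics. \emph{Trans. Amer. Math. Soc.}, 370(3):2115--2160, 2018.

\bibitem{Bil} P.~Billingsley. \emph{Convergence of Probability Measures}. Wiley, second edition, 1999.

\bibitem{Bou} B.~Bouchard. A stochastic target formulation for optimal switching problems in finite horizon. \emph{Stochastics}, 81(2):171--197, 2009.

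\bibitem{DM} C.~Dellacherie and P.-A.~Meyer. \emph{Probabilities and Potential}. North-Holland, 1978.

\bibitem{DKP} R.~Denkert, I.~Kharroubi and H.~Pham. A randomisation method for mean-field control problems with common noise. arXiv:2412.20782, version of December 2024.

\bibitem{DPT1} M.~F.~Djete, D.~Possama\"i and X.~Tan. McKean--Vlasov optimal control: the dynamic programming principle. \emph{Ann. Probab.}, 50(2):791--833, 2022.

\bibitem{DPT2} M.~F.~Djete, D.~Possama\"i and X.~Tan. McKean--Vlasov optimal control: limit theory and equivalence between different formulations. \emph{Math. Oper. Res.}, 47(4):2891--2930, 2022.

\bibitem{ET} N.~El Karoui and X.~Tan. Capacities, measurable selection and dynamic programming. Part II: application in stochastic control problems. arXiv:1310.3364, 2013.

\bibitem{Fuh} M.~Fuhrman. The randomization method in stochastic optimal control. arXiv:2502.06356, 2025.

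\bibitem{FP} M.~Fuhrman and H.~Pham. Randomized and backward SDE representation for optimal control of non-Markovian SDEs. \emph{Ann. Appl. Probab.}, 25(4):2134--2167, 2015.

\bibitem{KMPZ} I.~Kharroubi, J.~Ma, H.~Pham and J.~Zhang. Backward SDEs with constrained jumps and quasi-variational inequalities. \emph{Ann. Probab.}, 38(2):794--840, 2010.

\bibitem{KP} I.~Kharroubi and H.~Pham. Feynman--Kac representation for Hamilton--Jacobi--Bellman IPDE. \emph{Ann. Probab.}, 43(4):1823--1865, 2015.

\bibitem{Kry} N.~V.~Krylov. \emph{Controlled Diffusion Processes}. Springer, 1980.

\end{thebibliography}

\end{document}
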